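\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,cite}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\transp}{^{\mathsf{T}}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Risk-Sensitive Ergodic Games with Quadratic Control Costs]{Nonzero-Sum Risk-Sensitive Ergodic Games with Quadratic Control Costs: A Sharp Existence Criterion and Loss of Ergodicity in One Dimension}
\author{Claude}
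\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$-player stochastic differential games with risk-sensitive ergodic costs, in which the players add unbounded controls to the drift of a nondegenerate diffusion and pay quadratic control costs. A player with risk parameter $\theta_i\ge0$ is given the weight $1/(1+\theta_i)$. On a bounded interval with reflection, we prove that a Nash equilibrium in bounded stationary Markov strategies exists for all Lipschitz state costs if and only if no two disjoint coalitions both have weight greater than $1/2$. The same criterion holds on the line for bounded costs, when existence is required for all confining drifts. If the criterion fails, the coupled HJB eigenvalue problem has no solution for a nonempty open set of costs. This happens already for two risk-neutral players. For two players on a bounded interval we show that an equilibrium nevertheless always exists if the strategies may blow up at finitely many points, which are excluded as initial states. Its cost can depend on the initial state. In arbitrary dimension we prove a Harnack inequality for the coupled system under a stronger condition on the weights. It gives equilibria on bounded domains, and on $\RR^d$ for superlinearly confining drifts.
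\end{abstract}

\maketitle

\section{Introduction}
This paper concerns nonzero-sum stochastic differential games with the risk-sensitive ergodic cost criterion and unbounded action spaces. Much is known when the influence of the players on the drift is bounded. Risk-neutral ergodic games were treated by Borkar and Ghosh \cite{BG} and by Cohen and Fedyashov \cite{CF}. Ghosh and Pradhan \cite{GP} treated risk-sensitive games for reflecting diffusions. Ghosh, Kumar, Pal and Pradhan \cite{GKPP} proved that on $\RR^d$ a stationary Markov Nash equilibrium exists if the action spaces are compact, the drift and the costs are additive in the actions, and a Lyapunov condition holds. They also showed that these equilibria are exactly the minimizing selectors of a multi-parameter eigenvalue problem. Their proof uses a Harnack inequality for the eigenfunction of each player which is uniform in the strategy of the opponent.

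This uniformity is lost in the basic model of costly effort,
\begin{equation}\label{basic}
dX=(u_1+\dots+u_N)\,dt+dW,\qquad r_i=f_i(X)+\tfrac12|u_i|^2,\qquad u_i\in\RR^d .
\end{equation}
A game of this type on an interval underlies the duopoly model of Budd, Harris and Vickers \cite{BHV}. The model is additive and strictly convex, and for other cost criteria its existence theory is well developed. Bensoussan and Frehse studied Bellman systems of quadratic growth with discounting \cite{BF84}, and with risk-sensitive costs and Dirichlet data \cite{BF01}. Xing and \v{Z}itkovi\'c \cite{XZ} solved Markovian problems on a finite horizon. Wang \cite{Wang} recently proved that the two-player game with scalar noise has an equilibrium on a finite horizon for all risk parameters and all bounded terminal payoffs. For the ergodic criterion, the problem of a single controller is classical \cite{Nagai}, and systems were solved in \cite{BF95} under structural conditions on the Hamiltonians. We know of no earlier result which decides whether the ergodic game \eqref{basic} always has a stationary equilibrium, even for two risk-neutral players on a compact interval.

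We show that the eigenvalue problem of this game need not be solvable. In one dimension we find the exact condition for solvability. It involves only the risk parameters $\theta_i\ge0$. Define the \emph{weights}
\[
\alpha_i=\frac1{1+\theta_i},\qquad \alpha(S)=\sum_{i\in S}\alpha_i ,
\]
and consider the condition
\begin{equation}\label{P}
\text{no two disjoint sets of players both have weight greater than }\tfrac12. \tag{P}
\end{equation}
For two players \eqref{P} means $\max(\theta_1,\theta_2)\ge1$. For $N$ players with a common parameter it means $\theta\ge2\lfloor N/2\rfloor-1$. Our main results, for smooth coefficients and bounded, locally Lipschitz state costs (Assumption~\ref{A1}), are the following.
\begin{itemize}
\item \emph{A sharp criterion in one dimension} (Theorems~\ref{Tchar} and~\ref{Tnon}). Under \eqref{P} there is a Nash equilibrium in bounded stationary Markov strategies, both on a bounded interval with reflection and on $\RR$ with a confining drift. If \eqref{P} fails, there is no such equilibrium for a nonempty set of state costs which is open in the uniform norm. This holds for every drift on a bounded interval, and for some confining drift on $\RR$.
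\item \emph{Equilibria with walls} (Theorem~\ref{Twall}). For two players on a bounded interval we find what replaces the eigenvalue problem when \eqref{P} fails. For all costs there is a stationary profile which is an equilibrium from every initial state outside a finite, possibly empty, set of \emph{walls}. Each wall is guarded by one player from the left and by the other from the right, with singular drifts, and the state never crosses it. The equilibrium cost can depend on the initial state, although the noise is nondegenerate and the state space is compact.
\item \emph{Existence in every dimension} (Theorem~\ref{Thigh}). Suppose that
\begin{equation}\label{D}
\sum_{j=1}^N\alpha_j<\tfrac12,\qquad\text{or}\qquad \sum_{1\le j\le N,\ j\ne i}\alpha_j<\tfrac12<\alpha_i\ \text{ for some player } i. \tag{D}
\end{equation}
Then the coupled system satisfies a Harnack inequality. A stationary equilibrium exists on smooth bounded domains, and on $\RR^d$ if the drift is superlinearly confining.
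\end{itemize}
Thus, in one dimension, compactness of the action spaces in \cite{GKPP,GP} can be dropped for quadratic control costs exactly when the players are sufficiently risk-averse in the sense of \eqref{P}. For $d\ge2$ the picture is incomplete: we do not decide the cases in which \eqref{D} fails, and our counterexample is one-dimensional. If some player has $\theta_i<1$, however, \eqref{P} and \eqref{D} differ only when the other players have total weight exactly $1/2$.

The threshold $1/2$ has a simple origin. If a coalition $S$ pushes very hard and the other players do not, the scaled gradient of its members follows $y'=(2\alpha(S)-1)y^2$ to leading order. The solution blows up in the direction that produces a repelling barrier precisely when $\alpha(S)>1/2$. A wall needs such a barrier on each side, and we show that the two barriers belong to disjoint coalitions.

Some of our tools have precedents. Exponential coordinates in which all players see the same linear operator are used on a finite horizon in \cite{Wang}, together with the analogue of identity \eqref{sprime}. The singular drifts at a wall are those of the state constraint problem of Lasry and Lions \cite{LL}. Our Harnack inequality follows the scheme of Moser \cite{Moser}. The use of a coercive combination of the equations, and of exponentials of the unknowns, comes from the work of Bensoussan and Frehse \cite{BF84,BF95}.

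Section~\ref{S2} describes the game. Section~\ref{S3} solves the one-dimensional eigenvalue problem under \eqref{P}, and Section~\ref{S4} shows that \eqref{P} is necessary. Section~\ref{S5} treats higher dimensions. Equilibria with walls are constructed in Section~\ref{S6}. The appendix contains a verification lemma and the elliptic estimates that we use.

\section{Problem Description}\label{S2}
Let $D\subset\RR^d$ be a domain. Player $i\in\{1,\dots,N\}$ chooses an $\RR^d$-valued process $u_i$, and the state evolves in $\bar D$ according to
\begin{equation}\label{sde}
dX(t)=\Big[b(X(t))+\sigma(X(t))\sum_{i=1}^Nu_i(t)\Big]dt+\sigma(X(t))\,dW(t)-a(X(t))\nu(X(t))\,d\xi(t).
\end{equation}
Here $W$ is a standard Wiener process, $a=\sigma\sigma\transp$, and $\nu$ is the outward normal. The process $\xi$ is continuous and nondecreasing, and grows only when $X\in\partial D$. The last term is absent if $D=\RR^d$. The running cost of Player $i$ is $r_i(x,u_i)=f_i(x)+\frac12|u_i|^2$. The following is assumed in all statements about the game.

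\begin{assumption}\label{A1}
The functions $b$ and $\sigma$ are smooth on $\bar D$. The matrix $\sigma$ is bounded and everywhere invertible, and $\sigma\equiv1$ if $d=1$. The state costs $f_i$ are bounded and locally Lipschitz on $\bar D$. One of the following holds.
\begin{itemize}
\item[(i)] \emph{Reflection:} $D$ is bounded and smooth.
\item[(ii)] \emph{Confining drift:} $D=\RR^d$ and $\langle b(x),x\rangle/|x|\to-\infty$ as $|x|\to\infty$.
\end{itemize}
\end{assumption}
On a bounded interval, $\sigma\equiv1$ can always be arranged by a change of variable.

A \emph{stationary Markov strategy} is a Borel map $v_i:\bar D\to\RR^d$. Fix such strategies $v_j$ for $j\ne i$, and an initial state. An \emph{admissible response} of Player $i$ is a weak solution of \eqref{sde} on $[0,\infty)$ with $u_j=v_j(X)$ for $j\ne i$ and with $u_i$ progressively measurable, such that $|u_i|^2$ and the $|u_j|$ are almost surely locally integrable in time.

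\subsection{Ergodic Cost Criterion}
Player $i$ has a risk parameter $\theta_i\ge0$ and minimizes
\[
\rho_i=\limsup_{T\to\infty}\frac1{\theta_iT}\log\EE_x\Big[e^{\theta_i\int_0^Tr_i(X(t),u_i(t))\,dt}\Big].
\]
For $\theta_i=0$ this is read as $\limsup_T\frac1T\EE_x\int_0^Tr_i\,dt$. A control cost $\frac{c_i}2|u_i|^2$ reduces to ours on replacing $(\theta_i,f_i)$ by $(c_i\theta_i,f_i/c_i)$.

A profile $v=(v_1,\dots,v_N)$ is a \emph{Nash equilibrium from $x$} if two conditions hold. First, \eqref{sde} with $u=v(X)$ and $X(0)=x$ has a weak solution on $[0,\infty)$ which is unique in law. Second, no player has an admissible response with a smaller cost. We omit ``from $x$'' if this is true for all $x\in\bar D$. For bounded $v$ the first condition follows from Girsanov's theorem.

Let $\cL=\frac12\trace(a\nabla^2)+b\cdot\nabla$. If the strategies of the opponents add up to $\beta(x)$, the HJB operator of Player $i$ is
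\[
\cG_i^\beta w=\cL w+\beta\cdot p+\frac{\theta_i-1}2|p|^2+f_i,\qquad p=\sigma\transp\nabla w,
\]
and the minimizing action is $-p$. The coupled HJB equations are therefore
\begin{equation}\label{HJB}
\cL w_i+\frac{1+\theta_i}2|p_i|^2-p_i\cdot\sum_{j=1}^Np_j+f_i=\lambda_i,\qquad p_i=\sigma\transp\nabla w_i,
\end{equation}
with $a\nabla w_i\cdot\nu=0$ on $\partial D$. For $\theta_i>0$ the substitution $\psi_i=e^{\theta_iw_i}$ turns \eqref{HJB} into the multi-parameter eigenvalue problem of \cite{GKPP}. We use a different scaling. Put
\[
z_i=\frac{w_i}{\alpha_i},\qquad y_i=\sigma\transp\nabla z_i,\qquad s=\sum_{j=1}^N\alpha_jy_j,\qquad F_i=\frac{2f_i}{\alpha_i},\qquad \Lambda_i=\frac{2\lambda_i}{\alpha_i}.
\]
Then \eqref{HJB} becomes
\begin{equation}\label{sys}
2\cL z_i=y_i\cdot(2s-y_i)+\Lambda_i-F_i .
\end{equation}
It is convenient to add an index $0$, with
\[
z_0=0,\qquad y_0=0,\qquad F_0=\Lambda_0=0,\qquad \alpha_0=1-\sum_{j=1}^N\alpha_j .
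\]
Equation \eqref{sys} holds for $i=0$ as well. The $N+1$ weights add up to one, and $\alpha_0$ may be negative.

\section{Eigenvalue problem in one dimension}\label{S3}
In this section and the next, $d=1$, $I=\bar D$ and $|y|=\max_i|y_i|$. We consider locally Lipschitz solutions of
\begin{equation}\label{ric}
y_i'=y_i(2s-y_i-2b)+G_i,\qquad i=1,\dots,N,
\end{equation}
and put $G_0=0$. The eigenvalue problem is to find $y$ and $\Lambda\in\RR^N$ such that
\begin{equation}\label{E}
\text{\eqref{ric} holds on $I$ with $G=\Lambda-F$, and $y$ tends to $0$ at both ends of $I$.} \tag{E}
\end{equation}
Up to and including Theorem~\ref{Tsolv} we allow more general data. The weights $\alpha_1,\dots,\alpha_N$ may be any real numbers, $F$ is bounded and Borel, and $b$ is locally bounded and Borel. We keep the confinement condition if $I=\RR$. Condition \eqref{P} is then replaced by
\begin{equation}\label{Pp}
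\text{no two disjoint subsets of $\{0,\dots,N\}$ both have weight greater than }\tfrac12. \tag{P$'$}
\end{equation}
For positive $\alpha_1,\dots,\alpha_N$ the two conditions agree. Indeed, both hold if $\alpha_0\ge0$, and if $\alpha_0<0$ then deleting $0$ from a set increases its weight. For $N=1$, \eqref{Pp} always holds. We shall often use the identity
\begin{equation}\label{diff}
(y_j-y_k)'=(y_j-y_k)(2s-2b-y_j-y_k)+G_j-G_k,\qquad 0\le j,k\le N .
\end{equation}

\begin{lemma}\label{Lbasic}
\begin{itemize}
\item[(i)] Let $q'=(c-2b)q+G$ on $I$, where $c$ and $G$ are bounded functions and $q$ tends to $0$ at both ends. Then $\int_IG\omega=0$ for a positive integrable function $\omega$.
\item[(ii)] Every solution of \eqref{E} satisfies $\inf(F_j-F_k)\le\Lambda_j-\Lambda_k\le\sup(F_j-F_k)$ for $0\le j,k\le N$.
\item[(iii)] For $M>0$ and $\eta\in(0,1]$ there is $B>0$ with the following property. If $y$ solves \eqref{ric} on $[x_1,x_2)$ with $|G|\le M$ and $b\le-B$, and $y(x)\to0$ as $x\uparrow x_2\le\infty$, then $|y|\le\eta$ on $[x_1,x_2)$. The mirror statement holds at a left end.
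\end{itemize}
\end{lemma}
\begin{proof}
For (i) take $\omega=\exp\int(2b-c)$, so that $(q\omega)'=G\omega$. On $\RR$ the function $\omega$ decays faster than any exponential. Part (ii) follows from (i) and \eqref{diff}. For (iii), there is $C=C(\alpha,M)$ such that
\begin{equation}\label{tail}
|y|'\ge-2b|y|-C\qquad\text{a.e. on }\{|y|\le1\}.
\end{equation}
Take $B=2C/\eta$. Then $|y|'>0$ a.e. on $\{\eta/2\le|y|\le\eta\}$, so $|y|$ cannot descend from $\eta$ to $0$.
\end{proof}

The next lemma describes a solution where it is large. The $N+1$ numbers $y_j$ form two clusters, and an index can only move from the lower cluster to the upper one. Put
\[
\overline y=\max_{0\le j\le N}y_j,\qquad \underline y=\min_{0\le j\le N}y_j,\qquad R=\overline y-\underline y,\qquad \tau_j=\frac{y_j-\underline y}{R}.
\]

\begin{lemma}\label{Lcluster}
Let $y$ solve \eqref{ric} on an interval $J$ of length at most $\ell$, with $|b|,|G|\le M$. Suppose that $R\ge R_0:=2+16M\ell$ on $J$. Then there are nonempty proper subsets $T(x)$ of $\{0,\dots,N\}$, nondecreasing in $x\in J$, such that
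\begin{gather}
\tau_j\ge\tfrac14\ \text{ if }j\in T,\qquad \tau_j<\tfrac12\ \text{ if }j\notin T,\qquad \int_JR\,\big|\tau_j-\mathbf 1_{\{j\in T\}}\big|\,dx\le5,\label{clus1}\\
(\log R)'=\big(2\alpha(T)-1\big)R+h,\qquad \int_J|h|\,dx\le C_0 .\label{clus2}
\end{gather}
The constant $C_0$ depends only on the weights, $M$ and $\ell$.
\end{lemma}
\begin{proof}
At almost every point, $\overline y{}'=y_j'$ for every maximizing index $j$, and similarly for $\underline y$. Since the weights add up to one, $s=\underline y+R\sum_{j=0}^N\alpha_j\tau_j$. Hence \eqref{diff} gives
\begin{align}
(\log R)'&=\Big(2\sum_{j=0}^N\alpha_j\tau_j-1\Big)R-2b+e,&|e|&\le2M/R,\label{Rprime}\\
\tau_j'&=R\,\tau_j(1-\tau_j)+e_j,&|e_j|&\le4M/R.\notag
\end{align}
By the choice of $R_0$ we have $\int_J|e_j|\le\frac14$. So $\tau_j$ never falls by more than $\frac14$, and $\int_JR\tau_j(1-\tau_j)\le\frac54$.

Let $T(x)$ be the set of $j$ such that $\tau_j(x')\ge\frac12$ for some $x'\in J$ with $x'\le x$. The first two assertions of \eqref{clus1} follow. They show that $T$ contains every maximizing index and no minimizing index. They also give $|\tau_j-\mathbf 1_{\{j\in T\}}|\le4\tau_j(1-\tau_j)$, which proves the third assertion. Substituting it in \eqref{Rprime} we get \eqref{clus2}.
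\end{proof}

\begin{theorem}\label{Tsolv}
If \eqref{Pp} holds, then \eqref{E} has a solution.
\end{theorem}
\begin{proof}
We start with an a priori estimate. In the setting of Lemma~\ref{Lcluster} there are no points $x<x'$ with $\alpha(T(x))>\frac12>\alpha(T(x'))$. Otherwise $T(x)$ and the complement of $T(x')$ would contradict \eqref{Pp}. So $2\alpha(T)-1$ is nonpositive up to some point of $J$ and nonnegative after it. If $R=R_0$ at both ends of $J$, integrating \eqref{clus2} from the appropriate end gives $R\le e^{C_0}R_0$ on $J$. Applying this to each component of $\{R>R_0\}$, we obtain the following. On a compact interval of length at most $\ell$ where $|b|,|G|\le M$,
\begin{equation}\label{apriori}
|y|\le1\text{ at both ends}\quad\Longrightarrow\quad |y|\le e^{C_0}R_0\text{ throughout}.
\end{equation}

Let $I=[x_-,x_+]$ be compact. For $t\in[0,1]$ and $y\in C(I;\RR^N)$ put
\[
H_i=y_i(2s-y_i-2tb)-tF_i,\qquad (\fT_ty)_i(x)=\int_{x_-}^x(H_i-\bar H_i),
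\]
where $\bar H_i$ is the mean of $H_i$ over $I$. This is a compact homotopy. The fixed points of $\fT_t$ are the solutions of \eqref{E} with data $(tb,tF)$. They are bounded uniformly in $t$, by Lemma~\ref{Lbasic}(ii) and \eqref{apriori}. For $t=0$ we have $\Lambda=0$, so the only fixed point is $y=0$. Its index is one, because $\|\fT_0y\|\le C\|y\|^2$. By homotopy invariance of the Leray--Schauder degree, $\fT_1$ has a fixed point.

For $I=\RR$, take a solution $(y^n,\Lambda^n)$ on $[-n,n]$ for each $n$. The $\Lambda^n$ are bounded. By Lemma~\ref{Lbasic}(iii), for each $\eta\in(0,1]$ we have $|y^n|\le\eta$ outside a compact interval which does not depend on $n$. By \eqref{apriori} the $y^n$ are uniformly bounded. A subsequence converges locally uniformly to a solution of \eqref{E}.
\end{proof}

We return to the game, with $\alpha_i=1/(1+\theta_i)$. The characterization below is the counterpart of \cite[Theorem~5.2]{GKPP}.

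\begin{theorem}\label{Tchar}
Let $d=1$ and let Assumption~\ref{A1} hold. A profile $v$ of bounded stationary Markov strategies is a Nash equilibrium if and only if $v_i=-\alpha_iy_i$ a.e. for some solution $(y,\Lambda)$ of \eqref{E}. In that case $\rho_i=\alpha_i\Lambda_i/2$. In particular, such an equilibrium exists if \eqref{P} holds.
\end{theorem}
\begin{proof}
Fix $i$, and let $\beta=\sum_{j\ne i}v_j$. Let $u$ be a bounded stationary Markov strategy of Player $i$. Apply Theorem~\ref{Tsolv} with one player of weight $(1-\theta_i)/2$. It gives a constant $\lambda_u$ and a function $p_u$, tending to $0$ at both ends, such that
\begin{equation}\label{eval}
\tfrac12p_u'+(b+\beta+u)p_u+\tfrac{\theta_i}2p_u^2+f_i+\tfrac12u^2=\lambda_u .
\end{equation}
With $w'=p_u$ this reads $\cG_i^\beta w+\frac12(u+w')^2=\lambda_u$. If $I$ is compact, Lemma~\ref{Lver} shows that $\lambda_u$ is the cost of $u$. If $I=\RR$ we apply that lemma to $w\pm\varepsilon\sqrt{1+x^2}$ and let $\varepsilon\to0$. These two functions are bounded below and above respectively, since $w'\to0$. They satisfy the required inequalities with $\lambda_u\pm C\varepsilon$, since $\cL\sqrt{1+x^2}$ is bounded above.

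Let $\hat u$ be another bounded strategy, and let $q=p_{\hat u}-p_u$. Then
\[
\tfrac12q'+\Big(b+\beta+\hat u+\tfrac{\theta_i}2(p_u+p_{\hat u})\Big)q=\lambda_{\hat u}-\lambda_u-\tfrac12\big[(\hat u+p_u)^2-(u+p_u)^2\big].
\]
By Lemma~\ref{Lbasic}(i) there is a positive probability density $\omega$ with
\begin{equation}\label{improve}
\lambda_{\hat u}-\lambda_u=\tfrac12\int_I\big[(\hat u+p_u)^2-(u+p_u)^2\big]\omega\,dx .
\end{equation}
If $v$ is an equilibrium, we take $u=v_i$ and $\hat u=-p_u$ and find that $v_i=-p_{v_i}$ a.e. The $N$ equations \eqref{eval} then say that $y_i=p_{v_i}/\alpha_i$ solves \eqref{E}.

Conversely, let $v_i=-\alpha_iy_i$ for a solution of \eqref{E}, and let $w_i'=\alpha_iy_i$. Then $\cG_i^\beta w_i=\lambda_i$. By Lemma~\ref{Lver}, used as above, $v_i$ costs at most $\lambda_i$ and every admissible response costs at least $\lambda_i$.
\end{proof}

\section{Nonexistence of equilibria in bounded strategies}\label{S4}
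Suppose that \eqref{P} fails. Then the players can be partitioned into two sets $S_1,S_2$ with
\[
A_k:=\alpha(S_k)>\tfrac12,\qquad \kappa_k:=2A_k-1>0\qquad(k=1,2).
\]
We shall give each coalition a cost well at one end of a long interval. Each would slightly prefer the state to stay at the opposite end, where the other coalition does all the work.

Fix a smooth nondecreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0<\phi'(0)$ and $\phi=1$ on $[1,\infty)$. For $\delta\in(0,1)$ put
\[
h_k=(A_k\kappa_k)^{-1/2},\qquad\phi_k=h_k\phi,\qquad\delta_k=\frac\delta{A_k},\qquad g_k=\delta_k+\kappa_k\phi_k^2-\phi_k',\qquad P_k=\frac{1+\delta}{A_k}.
\]
Thus $g_k\le P_k$, with equality on $[1,\infty)$. For $\mu\in\RR^2$ let $Y^\mu$ be the maximal solution, for $x\ge0$, of
\begin{equation}\label{model}
\begin{aligned}
Y_1'&=\kappa_1Y_1^2+2A_2Y_1Y_2+\mu_1,\\
Y_2'&=\kappa_2Y_2^2+2A_1Y_1Y_2+\mu_2-g_2,
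\end{aligned}
\qquad Y(0)=0 .
\end{equation}
This is \eqref{ric} with $b=0$ and $y_i=Y_k$ for $i\in S_k$.

\begin{lemma}\label{Lcrash}
For all sufficiently small $\delta>0$ the following holds. If $\mu_1\ge\delta_1$ and $\mu_2\ge0$, then both components of $Y^\mu$ tend to $+\infty$ at a finite point.
\end{lemma}
\begin{proof}
Let $Z=Y^{(\delta_1,0)}$. For $\delta=0$ we would have $Z=(0,\phi_2)$. Hence $Z=(0,\phi_2)+\delta q+O(\delta^2)$ in $C^1$ on every compact interval, where $q(0)=0$ and
\[
q_1'=2A_2\phi_2q_1+\frac1{A_1},\qquad q_2'=2\kappa_2\phi_2q_2+2A_1\phi_2q_1-\frac1{A_2}.
\]
Let $\Phi(x)=\int_0^x\phi_2$. Then $A_1q_1(x)=\int_0^xe^{2A_2(\Phi(x)-\Phi(t))}dt$. Using Tonelli's theorem and $2A_2-2\kappa_2=2-2A_2$, we get
\[
\lim_{x\to\infty}e^{-2\kappa_2\Phi(x)}q_2(x)=\Big(2\int_0^\infty e^{(2-2A_2)r}\,dr-\frac1{A_2}\Big)\int_0^\infty e^{-2\kappa_2\Phi(t)}\,dt .
\]
This limit lies in $(0,\infty]$, since $2\int_0^\infty e^{-2A_2r}dr=1/A_2$. So $q_2\to+\infty$, and we can fix $x_1\ge1$ with $2\kappa_2h_2q_2(x_1)>1/A_2$.

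For small $\delta$ we then have $\kappa_2Z_2(x_1)^2>P_2$. Also $Z_2>0$ on $(0,x_1]$, because $\phi'(0)>0$, and $Z_1>0$ there, because $\delta_1>0$. Beyond $x_1$ both components increase and $Z_2'\ge\kappa_2Z_2^2-P_2$. Hence $Z$ blows up at a finite point.

Now let $Y=Y^\mu$. The difference $Y-Z$ solves a linear system with off-diagonal coefficients $2A_2Z_1\ge0$ and $2A_1Z_2\ge0$ and with a nonnegative source. So $Y\ge Z$ as long as both exist, and $Y$ blows up at some finite $x^*$. Near $x^*$ both components are bounded away from $0$, so that
\[
\big(\log(Y_1/Y_2)\big)'=Y_2-Y_1+O(1).
\]
The term $Y_2-Y_1$ has the sign opposite to that of $\log(Y_1/Y_2)$. The logarithm therefore stays bounded, and both components tend to $+\infty$.
\end{proof}

Fix $\delta$ so small that Lemma~\ref{Lcrash} holds, and also holds with the indices $1$ and $2$ exchanged. For $L\ge8$ choose a smooth $\chi:[0,L]\to[0,1]$ with $\chi=0$ on $[0,L/2-1]$ and $\chi=1$ on $[L/2+1,L]$. Define
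\[
F^L_1(x)=\chi(x)g_1(L-x),\qquad F^L_2(x)=(1-\chi(x))g_2(x).
\]
Then $F_k^L\le P_k$, and
\begin{equation}\label{plateau}
A_1F_1^L+A_2F_2^L=1+\delta\qquad\text{on }[1,L-1].
\end{equation}
Let $M=1+\max_k\|g_k\|_\infty$.

\begin{lemma}\label{Lnon}
There are $L_0\ge8$ and $\varepsilon_0\in(0,1)$ such that for $L\ge L_0$ no solution of \eqref{ric} on $[0,L]$ with $G=\Lambda-F$, $\Lambda\in\RR^N$, satisfies all of the following, for $k=1,2$ and all $i,j\in S_k$:
\begin{gather*}
\|b\|_\infty\le\varepsilon_0,\qquad\|F_i-F_k^L\|_\infty\le\varepsilon_0,\qquad|y(0)|\le\varepsilon_0,\qquad|y(L)|\le\varepsilon_0,\\
-M-1\le\Lambda_i\le P_k+\varepsilon_0,\qquad|\Lambda_i-\Lambda_j|\le2\varepsilon_0 .
\end{gather*}
\end{lemma}
\begin{proof}
Suppose that there are such solutions with $L=L_n\to\infty$ and with $\varepsilon_n\to0$ in place of $\varepsilon_0$. We mostly suppress the index $n$, and we take $n$ large. Along a subsequence, $\Lambda_i\to\mu_k\le P_k$ for $i\in S_k$. By continuous dependence, $y_i\to Y^\mu_k$ for $i\in S_k$, uniformly on compact subsets of the interval of existence of $Y^\mu$. The reflection $y(x)\mapsto-y(L-x)$, $b(x)\mapsto-b(L-x)$ preserves the form of the problem and exchanges the two coalitions. Below, $c$ and $C$ denote positive constants independent of $n$.

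\emph{Step 1: restrictions on $\mu$.} Let $u=\min_{1\le i\le N}y_i$. Where $u>0$ we have $s\ge(A_1+A_2)u\ge u$, and so $u'\ge u^2-2u-C$ a.e. Once $u$ exceeds a fixed level, it blows up within unit distance. By Lemma~\ref{Lcrash} and its mirror image, we conclude that
\begin{equation}\label{excl}
\text{neither}\quad(\mu_1\ge\delta_1\text{ and }\mu_2\ge0)\quad\text{nor}\quad(\mu_1\ge0\text{ and }\mu_2\ge\delta_2).
\end{equation}
Thus either some $\mu_k$ is negative, or $\mu_k<\delta_k$ for both $k$. Since $A_k\mu_k\le1+\delta$ and $2\delta<1+\delta$, in both cases
\begin{equation}\label{sum}
A_1\mu_1+A_2\mu_2<1+\delta .
\end{equation}

\emph{Step 2: the sign of $s$.} A weighted sum of the equations gives
\begin{equation}\label{sprime}
s'=2(s-b)s-\sum_{i=1}^N\alpha_iy_i^2+\sum_{i=1}^N\alpha_i(\Lambda_i-F_i).
\end{equation}
By \eqref{plateau} and \eqref{sum}, $s'<2(s-b)s$ on $[1,L-1]$. So $s\exp(-2\int(s-b))$ decreases there. Hence $s\ge0$ on $[1,L/2]$, or $s\le0$ on $[L/2,L-1]$. The reflection exchanges these two cases. Passing to a subsequence, we may assume that
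\begin{equation}\label{spos}
s\ge0\qquad\text{on }[1,L/2].
\end{equation}

\emph{Step 3: two observations.}

(a) If $F_i-\Lambda_i\ge c$ on $[1,L/2-1]$, then $y_i\ge0$ on $[1,L/4]$. Indeed, by \eqref{spos} the function $u=-y_i$ satisfies $u'\ge u^2-2\varepsilon_nu+c$ at the points of $[1,L/2-1]$ where it is positive. Once positive, it would blow up within a bounded distance.

(b) If $\mu_1\ne0$ and $i\in S_1$, then $y_i$ has the strict sign of $\mu_1$ on $[1,L/2-1]$. It has this sign at a small fixed point, by convergence to $Y_1^\mu$. It keeps it because the source $\Lambda_i-F_i$ has the same sign on $[0,L/2-1]$.

\emph{Step 4: the contradiction.} If $\mu_1<0$, then (a) applies to $i\in S_1$ and contradicts (b). So $\mu_1\ge0$, and \eqref{excl} gives $\mu_2<\delta_2<P_2$.

Suppose that $\mu_1>0$. By (a), $y_i\ge0$ on $[1,L/4]$ for $i\in S_2$. By (b), $u=\min_{i\in S_1}y_i$ is positive there. Hence $s\ge A_1u$ and $u'\ge\kappa_1u^2-2\varepsilon_nu+c$ on $[1,L/4]$. This forces blow-up within a bounded distance, which is impossible.

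Finally suppose that $\mu_1=0$. Then $Y^\mu_1\equiv0$, and $Y_2=Y_2^\mu$ solves
\[
(Y_2-\phi_2)'=\kappa_2(Y_2^2-\phi_2^2)-(\delta_2-\mu_2).
\]
So $Y_2\le\phi_2$. Since $Y_2'$ is bounded below, $Y_2$ exists on $[0,\infty)$. For $x\ge1$ we have $Y_2'\le-(\delta_2-\mu_2)$ wherever $Y_2\ge0$. Hence $Y_2(x)<0$ at some $x\ge1$. At this point $s(x)\to A_2Y_2(x)<0$, which contradicts \eqref{spos}.
\end{proof}

\begin{theorem}\label{Tnon}
Let $d=1$ and suppose that \eqref{P} fails.
\begin{itemize}
\item[(i)] Let $D$ be a bounded interval and let $b$ be any smooth drift. There are smooth costs $f_i^*\ge0$ and $\varepsilon>0$ such that \eqref{E} has no solution whenever $\max_i\|f_i-f_i^*\|_\infty\le\varepsilon$.
\item[(ii)] For $D=\RR$ the same holds, with bounded $f_i^*$, for some smooth confining drift $b$.
\end{itemize}
In both cases these games have no Nash equilibrium in bounded stationary Markov strategies.
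\end{theorem}
\begin{proof}
(i) Let $I=[0,\ell]$, and put $t=\ell/L$. If $(y,\Lambda)$ solves \eqref{E}, then $ty(tx)$ solves \eqref{E} on $[0,L]$ with the data $tb(tx)$, $t^2F(tx)$ and the constants $t^2\Lambda$. Choose $L\ge L_0$ so that $t\|b\|_\infty\le\varepsilon_0$. Put
\[
f_i^*(x)=\frac{\alpha_i}{2t^2}F_k^L(x/t)\quad(i\in S_k),\qquad\varepsilon=\frac{\varepsilon_0}{2t^2}\min_{1\le i\le N}\alpha_i .
\]
By Lemma~\ref{Lbasic}(ii), the rescaled solution would satisfy all the conditions in Lemma~\ref{Lnon}. Adding constants makes the $f_i^*$ nonnegative.

(ii) Take $L=L_0$. Extend $F_k^L$ smoothly to $\RR$ with $-M\le F_k^L\le P_k$, and define $f^*$ and $\varepsilon$ as above with $t=1$. Any solution of \eqref{E} has $|G|\le2M+2$. Let $B$ and $C$ be the corresponding constants in Lemma~\ref{Lbasic}(iii) and \eqref{tail}, for $\eta=\varepsilon_0/2$. Choose a smooth confining drift, odd about $L/2$, such that $b=0$ on $[0,L]$, $b\le0$ on $[L,\infty)$, and $b\le-B$ on $[L+\varepsilon_0/(2C),\infty)$. Then $|y|\le\varepsilon_0/2$ on the last interval, and \eqref{tail} gives $|y(L)|\le\varepsilon_0$. In the same way $|y(0)|\le\varepsilon_0$. Together with Lemma~\ref{Lbasic}(ii), this contradicts Lemma~\ref{Lnon}.

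The last assertion follows from Theorem~\ref{Tchar}.
\end{proof}

Two standard approximations of the ergodic game break down in these examples.

\begin{corollary}\label{Cor}
Consider the game of Theorem~\ref{Tnon} with the costs $f^*$.
\begin{itemize}
\item[(i)] Restrict all actions to $[-K,K]$, for any $K>0$. Then every stationary Markov Nash equilibrium satisfies $\max_i\|v_i\|_\infty=K$.
\item[(ii)] Let $D$ be bounded and $\gamma>0$. Let $w\in C^2(\bar D;\RR^N)$ solve \eqref{HJB} and its boundary condition with $\gamma w_i$ in place of $\lambda_i$. Then $\max_i\osc(\gamma w_i)>\varepsilon$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By \eqref{improve}, $v_i$ is a.e. the projection of $-p_{v_i}$ on $[-K,K]$. If all $\|v_i\|_\infty<K$, then $v_i=-p_{v_i}$, and we would obtain a solution of \eqref{E}.

(ii) The function $w$ solves \eqref{HJB} with the costs $f_i^*-\gamma(w_i-\min w_i)$.
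\end{proof}

For risk-neutral players the system in (ii) is that of the game with discount rate $\gamma$. So the influence of the initial state on the normalized equilibrium costs does not vanish as $\gamma\to0$.

\section{Eigenvalue problem in higher dimensions}\label{S5}
Now let $d\ge1$. Write $|y|^2=\sum_j|y_j|^2$ and $Q_j(y)=y_j\cdot(2s-y_j)$. We first prove a Harnack inequality for the functions $e^{z_j}$, where $z$ is a $C^2$ solution of
\begin{equation}\label{sysG}
2\cL z_j=Q_j(y)+G_j,\qquad |G_j|\le M,\qquad j=1,\dots,N .
\end{equation}

\begin{lemma}\label{LHarnack}
Assume \eqref{D}. If $z$ solves \eqref{sysG} in a ball $4B$, then $\osc_{B/2}z\le C$. If $D$ is bounded and $z\in C^2(\bar D;\RR^N)$ solves \eqref{sysG} with $a\nabla z_j\cdot\nu=0$ on $\partial D$, then $\osc_Dz\le C$. The constants depend only on the weights, on $M$, and on the ball or domain and the coefficients in it.
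\end{lemma}
\begin{proof}
\emph{Step 1: an energy estimate.} Let $S$ be the set of all players in the first case of \eqref{D}, and the set of players other than $i$ in the second. Put $\eta=\sum_{j\in S}\alpha_jy_j$. Then $|\eta|^2\le\alpha(S)\sum_{j\in S}\alpha_j|y_j|^2$ and $\alpha(S)<\frac12$. In the two cases we have, respectively,
\begin{align*}
-\sum_{j\in S}\alpha_jQ_j&=\sum_{j\in S}\alpha_j|y_j|^2-2|\eta|^2,\\
\alpha_iQ_i-\sum_{j\in S}\alpha_jQ_j&=\alpha_i(2\alpha_i-1)|y_i|^2+\sum_{j\in S}\alpha_j|y_j|^2-2|\eta|^2 .
\end{align*}
In each case the form is positive definite. So a linear combination $Z$ of the $z_j$ satisfies $\cL Z\ge c|\nabla z|^2-C$. Write $2\cL=\dv(a\nabla\,\cdot)+\tilde b\cdot\nabla$. Multiply the inequality by the square of a cutoff function for a ball $B_r$, integrate by parts, and use Young's inequality. There is no boundary term, and we obtain
\begin{equation}\label{morrey}
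\int_{B_r\cap D}|\nabla z|^2\,dx\le Cr^{d-2}.
\end{equation}
In the interior case this holds whenever $B_{2r}\subset4B$. In the second case it holds for all balls with $r\le\operatorname{diam}D$.

\emph{Step 2: a family of subsolutions.} In this step a bar denotes the unweighted mean over $j=0,\dots,N$. Put $\zeta_k=z_k-\bar z$ for $k=0,\dots,N$. Then
\[
Q_k-\bar Q=(y_k-\bar y)\cdot(2s-y_k-\bar y)+\frac1{N+1}\sum_{j=0}^N|y_j-\bar y|^2 .
\]
The last term is at least $c|y|^2$, because $y_0=0$. So there is $K$, depending only on the weights, such that $Q_k-\bar Q+K|y_k-\bar y|^2\ge0$. It follows that
\begin{equation}\label{subsol}
\cL e^{K\zeta_k}\ge-KMe^{K\zeta_k},\qquad k=0,\dots,N .
\end{equation}

\emph{Step 3: conclusion.} Let $(\zeta_k)_B$ be the mean of $\zeta_k$ over $B$. By \eqref{morrey} and Theorem~\ref{Tell}(a), $\int_Be^{q|\zeta_k-(\zeta_k)_B|}\le C$ for some $q>0$. By \eqref{subsol} and Theorem~\ref{Tell}(b), with exponent $q/K$, we get $\zeta_k-(\zeta_k)_B\le C$ on $B/2$. These $N+1$ functions add up to zero, so they are also bounded below. Since $z_k=\zeta_k-\zeta_0$, the interior estimate follows.

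Near a boundary point we flatten the boundary and reflect evenly. The bound \eqref{morrey} is preserved. By the conormal condition, $e^{K\zeta_k}$ extends to a weak subsolution of a uniformly elliptic equation in divergence form with bounded coefficients. So the same argument applies. A finite covering of $\bar D$ completes the proof.
\end{proof}

\begin{theorem}\label{Thigh}
Let Assumption~\ref{A1} and \eqref{D} hold. If $D=\RR^d$, assume also that $\langle b(x),x\rangle\le C-c|x|^{2+\varepsilon}$ for some positive $C,c,\varepsilon$. Then \eqref{HJB} has a bounded solution $w\in C^2(\bar D;\RR^N)$. The profile $v_i=-\sigma\transp\nabla w_i$ is a Nash equilibrium, with $\rho_i=\lambda_i$.
\end{theorem}
\begin{proof}
Let $D$ be bounded, and fix $x_0\in D$. Consider a solution of \eqref{sys} with the conormal boundary condition and with $z(x_0)=0$. The maximum principle and Hopf's lemma give $|\Lambda_j|\le\|F_j\|_\infty$. Lemma~\ref{LHarnack} then bounds $z$. Put $m=\exp(-2\sum_{j\ge1}\alpha_jz_j)$. The function $\psi=e^{z_j}$ solves
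\[
\dv(ma\nabla\psi)+m\tilde b\cdot\nabla\psi=m(\Lambda_j-F_j)\psi ,
\]
which is now uniformly elliptic. Theorem~\ref{Tell}(c) bounds a H\"older norm of $z$, hence of $m$, and then a H\"older norm of $\nabla z$. Schauder estimates for \eqref{sys} bound $z$ in $C^2(\bar D)$.

For $t\in[0,1]$ and $z\in C^{1,1/2}(\bar D;\RR^N)$ let $\fT_tz=\hat z$ solve
\[
2\cL\hat z_j=Q_j(\sigma\transp\nabla z)+\Lambda_j-tF_j,\qquad a\nabla\hat z_j\cdot\nu=0,\qquad\hat z_j(x_0)=0 .
\]
By the Fredholm alternative and the maximum principle, this determines $\Lambda_j$ and $\hat z_j\in C^{2,1/2}(\bar D)$ uniquely. So $\fT_t$ is a compact homotopy, and its fixed points are bounded uniformly in $t$. For $t=0$ a fixed point has $\Lambda=0$, and it vanishes by the strong maximum principle. Its index is one, since $\fT_0$ is quadratic. Hence $\fT_1$ has a fixed point.

Now let $D=\RR^d$, and take a solution $z^n$ on the ball $B_n$ with $z^n(0)=0$. The interior estimates bound $z^n$ in $C^{2,1/2}$ on compact sets, uniformly for large $n$. Let $\mathcal V=2-|x|^{-\varepsilon/2}$ for $|x|\ge1$. Then $1\le\mathcal V\le2$ and $\cL\mathcal V\to-\infty$. So $\cL\mathcal V<-KM\mathcal V$ outside some ball $B_r$, where $M=2\max_j\|F_j\|_\infty$.

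By \eqref{subsol}, the ratio $e^{K\zeta_k^n}/\mathcal V$ has no local maximum in $B_n\setminus\bar B_r$. Its outward conormal derivative on $\partial B_n$ is negative. So its maximum over the closed annulus is attained on $\partial B_r$. Hence the $z^n$ are uniformly bounded, and a subsequence converges locally in $C^2$ to a bounded solution of \eqref{sys}.

The closed-loop equation has locally Lipschitz coefficients. We check that its solution does not explode when $D=\RR^d$. Along it,
\[
dz_j(X)=\tfrac12\big(\Lambda_j-F_j-|y_j|^2\big)(X)\,dt+y_j(X)\cdot dW .
\]
Let $t_n$ be the exit time from $B_n$. Since $z$ is bounded, $\EE_x\int_0^{T\wedge t_n}|y(X)|^2dt\le C(1+T)$. The drift of $\sqrt{1+|X|^2}$ is at most $C(1+|y(X)|)$. So $\EE_x|X(T\wedge t_n)|$ is bounded in $n$, and $t_n\to\infty$ a.s.

In both cases $\cG_i^\beta w_i=\lambda_i$ with $\beta=\sum_{j\ne i}v_j$, and $w_i$ is bounded. Lemma~\ref{Lver} completes the proof.
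\end{proof}

\begin{remark}
For $d\ge2$, condition \eqref{D} is necessary for the interior estimate of Lemma~\ref{LHarnack}. If \eqref{D} fails, each of the numbers $|\alpha_0|,\dots,|\alpha_N|$ is at most the sum of the others. They are then the side lengths of a closed plane polygon, so there are unit vectors $e_j$ with $\sum_{j=0}^N\alpha_je_j=0$. For $\cL=\frac12\Delta$ the functions $z_j=t(e_j-e_0)\cdot x$ solve \eqref{sysG} with $G=0$ for every $t$. This does not rule out the existence of equilibria under \eqref{P}, which we leave open for $d\ge2$.
\end{remark}

\section{Existence of Nash equilibrium with walls}\label{S6}
Let $N=2$ and let $I=\bar D$ be a compact interval. If $\max(\theta_1,\theta_2)\ge1$, Theorem~\ref{Tchar} gives an equilibrium. The next theorem covers all remaining risk parameters.

\begin{theorem}\label{Twall}
Let $N=2$, $d=1$ and $\theta_1,\theta_2\in[0,1)$, and let Assumption~\ref{A1} hold with $D$ bounded. Then there are a finite, possibly empty, set $\Gamma\subset D$, a locally constant function $\lambda:I\setminus\Gamma\to\RR^2$ and a function $w\in C^2(I\setminus\Gamma;\RR^2)$ such that, with $v_k=-w_k'$, the following hold.
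\begin{itemize}
\item[(i)] Equation \eqref{HJB} holds on $I\setminus\Gamma$, and $w'=0$ on $\partial D$.
\item[(ii)] At each $c\in\Gamma$ the players can be labelled $i,j$ so that
\begin{align*}
(x-c)v_i(x)&\to\frac1{1-\theta_i},&v_j(x)&=O(|x-c|)&&\text{as }x\uparrow c,\\
(x-c)v_j(x)&\to\frac1{1-\theta_j},&v_i(x)&=O(|x-c|)&&\text{as }x\downarrow c,
\end{align*}
and $\lambda_i(c-)\le\lambda_i(c+)$, $\lambda_j(c+)\le\lambda_j(c-)$.
\item[(iii)] The profile $(v_1,v_2)$, extended by $0$ on $\Gamma$, is a Nash equilibrium from every $x\in I\setminus\Gamma$, with costs $\lambda(x)$.
\end{itemize}
For the costs $f^*$ of Theorem~\ref{Tnon}, the function $\lambda$ constructed below is not constant.
\end{theorem}
We call the points of $\Gamma$ \emph{walls} and the components of $I\setminus\Gamma$ \emph{cells}. A side of a wall is \emph{guarded} by the player whose strategy is singular there. By (ii), each player weakly prefers the side that he guards.

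\begin{proof}
Put $\kappa_k=2\alpha_k-1>0$ for $k=1,2$.

\emph{Step 1: approximation.} For $\gamma>0$ and $t\in[0,1]$ consider
\[
z_k''-\gamma z_k=t\big[y_k(2s-y_k-2b)-F_k\big],\qquad y_k=z_k',\qquad y_k=0\text{ on }\partial D .
\]
The maximum principle gives $|\gamma z_k|\le\|F_k\|_\infty$. For fixed $\gamma$, the function
\[
\omega=\exp\Big(t\Big[z_k-2\alpha_1z_1-2\alpha_2z_2+2\int b\Big]\Big)
\]
is therefore bounded above and away from $0$. Since $(\omega y_k)'=\omega(\gamma z_k-tF_k)$, the solutions are bounded in $C^1$, uniformly in $t$. By the Leray--Schauder theorem \cite[Theorem~11.3]{GT} there is a solution $z^\gamma$ for $t=1$. Its derivative $y^\gamma$ solves \eqref{ric} with $G=\gamma z^\gamma-F$, which is bounded independently of $\gamma$. So Lemma~\ref{Lcluster} applies, with $R_0$ and $C_0$ independent of $\gamma$.

\emph{Step 2: there are finitely many walls.} By \eqref{Rprime} the functions $1/\max(R^\gamma,R_0)$ are uniformly Lipschitz. Along a sequence $\gamma\to0$ they converge uniformly to a function $\varrho$. Let $\Gamma=\{\varrho=0\}$. Since $R^\gamma=0$ on $\partial D$, we have $\Gamma\subset D$.

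Let $c\in\Gamma$. There is an open interval $U\ni c$ on which $R^\gamma\ge R_0$ for small $\gamma$. Apply Lemma~\ref{Lcluster} on $U$, and let $\kappa=\min(\kappa_1,\kappa_2)$. For a nonempty proper subset $T$ of $\{0,1,2\}$,
\[
2\alpha(T)-1\ge\kappa\ \text{ if }0\notin T,\qquad2\alpha(T)-1\le-\kappa\ \text{ if }0\in T .
\]
Choose $c^\gamma\in\bar U$ so that $0\notin T(x)$ for $x<c^\gamma$ and $0\in T(x)$ for $x>c^\gamma$. With $H(x)=\int_c^xh$, equation \eqref{clus2} reads $(e^H/R^\gamma)'=-(2\alpha(T)-1)e^H$. Therefore
\[
1/R^\gamma(x)\ge\kappa e^{-2C_0}|x-c^\gamma|\qquad\text{on }U .
\]
It follows that $c^\gamma\to c$ and that $\varrho>0$ on $U\setminus\{c\}$. So $\Gamma$ is finite.

On compact subsets of $I\setminus\Gamma$ the $y^\gamma$ are bounded. Along a subsequence, $y^\gamma\to y$ and $\gamma z^\gamma\to\Lambda$ locally uniformly on $I\setminus\Gamma$. The function $\Lambda$ is locally constant, since $(\gamma z^\gamma)'=\gamma y^\gamma$. With $w_k'=\alpha_ky_k$ and $\lambda_k=\alpha_k\Lambda_k/2$ we obtain (i).

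\emph{Step 3: structure of a wall.} For small $\gamma$ the point $c^\gamma$ lies inside $U$. The sets $T(x)$ are nonempty, proper and nondecreasing. So the players can be labelled $i,j$ in such a way that $T=\{i\}$ to the left of $c^\gamma$ and $T=\{0,i\}$ to the right. Along a subsequence the labels do not depend on $\gamma$. Since $y_k^\gamma=R^\gamma(\tau_k-\tau_0)$, we get from \eqref{clus1}
\begin{equation}\label{sides}
\begin{aligned}
y_i^\gamma&\ge R^\gamma/2,&\quad\textstyle\int|y_j^\gamma|&\le10&&\quad\text{on }U\cap\{x<c^\gamma\},\\
y_j^\gamma&\le-R^\gamma/4,&\quad\textstyle\int|y_i^\gamma|&\le10&&\quad\text{on }U\cap\{x>c^\gamma\}.
\end{aligned}
\end{equation}
Thus, up to an error of $10\gamma$, the function $\gamma z_i^\gamma$ is nondecreasing on $U$ and $\gamma z_j^\gamma$ is nonincreasing on $U$. This gives the inequalities for $\lambda$ in (ii).

It also shows that if $\Lambda$ is constant, then $\gamma z^\gamma\to\Lambda$ uniformly on $I$. For the costs $f^*$ this is excluded by Corollary~\ref{Cor}(ii), which proves the last assertion of the theorem.

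Consider the limit $y$ just to the left of $c$. By \eqref{sides}, $y_i\to+\infty$ as $x\uparrow c$, $|y_j|\le2y_i$, and $y_j$ is integrable. The equations have the form
\[
(\log y_i)'=\kappa_iy_i+h_1,\qquad y_j'=(2\alpha_iy_i+h_2)y_j+\Lambda_j-F_j,
\]
with integrable $h_1,h_2$. Let $\omega=\exp(-\int(2\alpha_iy_i+h_2))$. Then $\omega$ is comparable to $y_i^{-2\alpha_i/\kappa_i}$. Since $2\alpha_i>\kappa_i$, we get $\omega y_j\to0$ at $c$. Also $\omega(x')\le C\omega(x)$ for $x\le x'$. Integrating $(\omega y_j)'=\omega(\Lambda_j-F_j)$ from $x$ to $c$ gives $|y_j(x)|\le C(c-x)$.

It follows that $(1/y_i)'\to-\kappa_i$, and so $(c-x)y_i\to1/\kappa_i$. Since $\alpha_i/\kappa_i=1/(1-\theta_i)$, this is the first line of (ii). The second line is proved in the same way.

\emph{Step 4: a guard cannot be overcome.} Suppose that one side of a wall $c$ is guarded by a player who follows $v$. Suppose that the control $u$ of the other player is locally square integrable in time. Let $V$ be a small open interval on that side, with endpoint $c$, and let $Z=|X-c|$. By (ii), while $X\in V$ the drift of $Z$ is at least $\frac3{4Z}-|u|$. Hence
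\[
d\log Z\ge\Big(\frac1{4Z^2}-\frac{|u|}Z\Big)dt+dM\ge\frac18\,d\langle M\rangle+dM-2u^2\,dt,
\]
where $M$ is a local martingale with $d\langle M\rangle=Z^{-2}dt$. By a time change, $M+\frac18\langle M\rangle$ is a.s. bounded below. Apply this from each rational time at which $X\in V$ until the next exit from $V$. It follows that a.s. $X$ never reaches $c$ from within $V$.

When both players follow $v$, the control $u$ is bounded on $V$, so the argument applies on both sides of every wall. Thus the closed-loop equation started at $x\notin\Gamma$ has a unique solution, which stays in the cell of $x$. Fix a player, now called $i$, and call the opponent $j$. By (ii), $w_i$ is bounded below on that cell. Lemma~\ref{Lver}(b) shows that the cost of Player $i$ is at most $\lambda_i(x)$.

\emph{Step 5: no deviation is profitable.} Consider any admissible response of Player $i$ from $x$. Extend the cell of $x$ to the right across successive walls, for as long as their left side is guarded by $i$. Extend it to the left in the same way, across walls whose right side is guarded by $i$. Call the resulting interval $J$. By Step~4, $X$ stays in $J$. By (ii), $\lambda_i\ge\lambda_i(x)$ on every cell in $J$.

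Fix $\varepsilon>0$ and a cell in $J$. Let $\mathcal A=\frac12\partial^2+(b+v_j)\partial$. For $\varphi=e^{-(1-\theta_i)\tilde w}$, the inequality $\cG_i^{v_j}\tilde w\ge\lambda_i-\varepsilon$ is equivalent to
\begin{equation}\label{lin}
\mathcal A\varphi\le(1-\theta_i)(f_i-\lambda_i+\varepsilon)\varphi .
\end{equation}
The function $\varphi_0=e^{-(1-\theta_i)w_i}$ satisfies \eqref{lin} with equality for $\varepsilon=0$. Near an end $c$ of the cell which is guarded by $i$, the coefficients of this linear equation are bounded. So $\varphi_0$ has a bounded second derivative there.

Choose a smooth $\chi\ge0$, supported near the ends guarded by $i$, which equals $1-K(\,\cdot-c)^2$ close to each such end $c$. For large $K$ it satisfies \eqref{lin} in a neighbourhood of these ends. On the rest of the cell $\varphi_0$ is bounded away from $0$ and $\mathcal A\chi$ is bounded. So $\varphi=\varphi_0+\eta\chi$ satisfies \eqref{lin} on the whole cell for small $\eta>0$. The corresponding function $\tilde w$ is bounded, and so are $\tilde w'$ and $\tilde w''$. At the ends guarded by $j$ this follows from (ii) and \eqref{HJB}. After adding a constant on each cell, we obtain a continuous function $\tilde w$ on $J$. It satisfies $\cG_i^{v_j}\tilde w\ge\lambda_i(x)-\varepsilon$ on $J\setminus\Gamma$, and $\tilde w'=0$ on $J\cap\partial D$.

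The derivative $\tilde w'$ may jump at a wall $c$, but the local time of $X$ at $c$ vanishes. To see this, note that $X$ spends zero time at $c$, and that its finite variation part is absolutely continuous away from $\partial D$. So the local time $L_T^r$ is continuous in $r$ at $c$ \cite[Theorem~VI.1.7]{RY}. By the occupation formula,
\[
\int|v_j(r)|L_T^r\,dr=\int_0^T|v_j(X(t))|\,dt<\infty .
\]
Since $v_j$ is not integrable near $c$, this forces $L_T^c=0$. The It\^o--Tanaka formula for $\tilde w(X)$ thus has no singular terms, and the proof of Lemma~\ref{Lver}(a) applies. It gives $\rho_i\ge\lambda_i(x)-\varepsilon$. Letting $\varepsilon\to0$ proves (iii).
\end{proof}

\appendix
\section{}
We first record the verification argument, in a form which allows unbounded controls.

\begin{lemma}\label{Lver}
Consider an admissible response $u$ of Player $i$ to stationary Markov strategies with sum $\beta$. Suppose that $X$ stays in a relatively open set $O\subset\bar D$. Let $w\in C^2(O)$, or $w\in W^{2,\infty}_{loc}(O)$ if $d=1$, with $a\nabla w\cdot\nu=0$ on $O\cap\partial D$. Put $p=\sigma\transp\nabla w$ and
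\[
\Theta(t)=\cG_i^\beta w(X(t))+\tfrac12|u(t)+p(X(t))|^2 .
\]
\begin{itemize}
\item[(a)] If $w$ is bounded above and $\Theta\ge\lambda$ a.e., then $\rho_i\ge\lambda$.
\item[(b)] If $w$ is bounded below and $\Theta\le\lambda$ a.e., then $\rho_i\le\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $M=\int p(X)\cdot dW$. It\^o's formula, or the It\^o--Tanaka formula if $d=1$, gives
\[
\int_0^T(r_i-\lambda)\,dt=w(x)-w(X(T))+\int_0^T(\Theta-\lambda)\,dt+M_T-\tfrac{\theta_i}2\langle M\rangle_T .
\]
Let $\theta_i>0$, and let $t_n$ be the first time at which $\langle M\rangle=n$. The stochastic exponential of $\theta_iM$ stopped at $t_n$ has mean one. So
\[
\EE_x\exp\Big(\theta_i\int_0^{T\wedge t_n}(r_i-\lambda)\,dt\Big)
\]
is at least $e^{\theta_i(w(x)-\sup w)}$ in case (a), and at most $e^{\theta_i(w(x)-\inf w)}$ in case (b). Let $n\to\infty$. In case (b) we use Fatou's lemma. In case (a) we may assume that the expectation at time $T$ is finite. Since $r_i$ is bounded below, dominated convergence then applies. Finally take logarithms, divide by $\theta_iT$ and let $T\to\infty$. For $\theta_i=0$ the argument is the same, without exponentials.
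\end{proof}

We also use the following standard estimates. For (a) see \cite[Theorem~7.21]{GT}. For (b) see \cite[Theorem~8.17]{GT}; the usual interpolation argument extends it from $q>1$ to $q>0$. For (c) see \cite[Theorems~8.24 and~8.32]{GT}, and \cite[Chapter~5]{Lieb} for the boundary estimates.

\begin{theorem}\label{Tell}
Let $B$ be a ball. Let $\mathcal M=\dv(A\nabla\,\cdot)+\beta\cdot\nabla+c$ be uniformly elliptic in $B$, with bounded measurable coefficients.
\begin{itemize}
\item[(a)] Let $u\in W^{1,1}(B)$ satisfy $\int_{B\cap B_r}|\nabla u|\le Kr^{d-1}$ for all balls $B_r$. Then $\int_Be^{q|u-(u)_B|}\le C$, where $q>0$ and $C$ depend only on $B$ and $K$.
\item[(b)] Let $u\ge0$ be bounded and satisfy $\mathcal Mu\ge0$ weakly. Then $\sup_{B/2}u\le C(\int_Bu^q)^{1/q}$ for every $q>0$, where $C$ depends only on $q$, $B$ and the bounds on the coefficients.
\item[(c)] For a bounded weak solution of $\mathcal Mu=0$, some H\"older norm of $u$ on $B/2$ is bounded by $C\sup_B|u|$. If $A$ is H\"older continuous, the same is true of a H\"older norm of $\nabla u$. On a smooth bounded domain, both estimates hold up to the boundary under the condition $A\nabla u\cdot\nu=0$.
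\end{itemize}
\end{theorem}

\end{document}
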